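# The price of confluence in range-restricted CHR: a dichotomy for finite-domain solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which finite-domain constraint languages have an efficient confluent solver in range-restricted Constraint Handling Rules (CHR). Unknowns are logical variables, guards are logical, and rule bodies may use unification and failure. Propagation follows the semantics with persistent constraints, and cost is the length of the longest derivation. A language of bounded width has a confluent solver of polynomial cost. For every other language, every terminating confluent solver has cost $2^{\Omega(N)}$ on queries with $N$ constraints. This remains true under any invariant that is closed under renaming variables and removing constraints. In contrast, every language decidable in polynomial time has a solver of polynomial cost that is confluent modulo equivalence under such an invariant. In this setting, confluence modulo equivalence is therefore exponentially more efficient than confluence, already for linear equations modulo 2.

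## 1 Introduction

A terminating program is confluent when its result does not depend on the order in which its rules are applied. For Constraint Handling Rules, CHR [18], this property supports incremental and parallel execution, and it can be checked on finitely many critical pairs [1]. Many useful programs fail the check. This has led to two weaker notions: confluence under an invariant, which disregards unintended states, and confluence modulo equivalence, which disregards inessential differences between results.

Christiansen and Kirkeby [13] give a proof method for both. They also consider removing an invariant by transforming the program, and set that approach aside as insufficiently general. Their examples show that particular *programs* need the weaker notions. We ask whether there are *problems* that need them, however the program is written.

**Example 1.** Let `even(X,Y,Z)` and `odd(X,Y,Z)` state that $X+Y+Z$ is $0$, respectively $1$, modulo 2. A solver may collect the equations into one term and run Gaussian elimination on it. Like the program in [13] that collects items into a list, this solver is not confluent, since the term records the order of collection. One might hope to repair this by erasing the order afterwards, by adding rules, or by using another algorithm. We show that, in range-restricted CHR as defined in Section 2, every such repair has exponentially long derivations.

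### 1.1 Related work

Confluence under invariants is due to Duck et al. [16]. Confluence modulo equivalence, known from term rewriting [20], was developed for CHR in [12,13]. Completion [2] attempts to make a given program confluent. Sneyers et al. [21] show that CHR can implement arbitrary algorithms efficiently, but they do not require confluence. We know of no earlier complexity lower bound that follows from confluence of a CHR program.

The border in our dichotomy is *bounded width*, that is, solvability by local consistency. It was introduced by Feder and Vardi [17] and characterized by Barto and Kozik [5], whose theorem we use. The closest results come from finite model theory. By [4,5], the same border determines definability in fixed-point logic with counting, and [15] gives a quantitative version.

Our hard queries are the linear systems of Atserias, Bulatov and Dawar [4], which derive from the construction of Cai, Fürer and Immerman [11]. The idea of bounding supports and then moving supported objects between two structures comes from work on choiceless computation and symmetric circuits [3,9,14].

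Those lower bounds concern computations that preserve symmetry at every step. A CHR transition breaks symmetry by choosing one match among many, and even a restricted form of choice is known to defeat the construction of [11], see [19]. The new step here is to use confluence to restore the symmetry, one small part of the state at a time.

### 1.2 Contributions

We consider range-restricted programs with logical guards and unification, under the semantics with persistent constraints [8]. Unknowns are logical variables, and cost is measured by the longest derivation. An invariant is *hereditary* if it survives renaming and the removal of constraints. For finite constraint languages over a finite domain, we prove the following.

- A language of bounded width has a terminating confluent solver of polynomial cost.
- For any other language, every solver that is terminating and confluent under a hereditary invariant has cost $2^{\Omega(N)}$. This needs no complexity-theoretic assumption. Cost $2^{O(N\log N)}$ is always attainable.
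- Every language decidable in polynomial time has a solver of polynomial cost that is terminating and confluent modulo equivalence under a hereditary invariant.

### 1.3 Overview

Section 2 fixes the semantics and the notions of confluence. Section 3 defines solvers and gives the upper bounds. Section 4 proves the lower bound and the dichotomy, and Section 5 treats confluence modulo equivalence. Section 6 summarizes the results and their limits.

## 2 Basic concepts: CHR, confluence, invariants and equivalences

### 2.1 Syntax

A *rule* has the form $H_1\backslash H_2\Leftrightarrow G\mid C$. Its *head* consists of two multisets $H_1,H_2$ of user constraints, not both empty; $G$ is its *guard* and $C$ its *body*. As usual, `<=>` without a backslash indicates $H_1=\emptyset$, and `==>` indicates a *propagation rule*, for which $H_2=\emptyset$.

Throughout, a *program* is a finite set of rules with the following properties.

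- Each rule is *range-restricted*: all its variables occur in its head.
- Bodies consist of user constraints, equations between finite terms, and `false`.
- A guard may be any condition on the head variables that remains true under substitution.

Guards interpreted by logical entailment have the last property, whereas Prolog's `var/1` and `@</2` do not. Auxiliary predicates and function symbols may be used freely.

### 2.2 Operational semantics

We use the semantics $\omega_!$ of Betz et al. [8], with equations applied as substitutions and all variables regarded as global. A *state* is either *failure* or a pair $\langle L,P\rangle$. Here $L$ is a finite multiset of *linear* user constraints and $P$ is a finite set of *persistent* ones.

An *application* of a rule to $\langle L,P\rangle$ selects an instance of the rule with a true guard. It matches each head constraint with a member of $P$ or a copy in $L$, using no copy in $L$ twice. Let $R$ consist of the copies in $L$ matched by $H_2$, and let $C_0$ be the user constraints of the body.

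If the body contains `false` or its equations have no unifier, the result is failure. Otherwise, let $\theta$ be an idempotent most general unifier. The result is

$$\theta\langle (L\setminus R)\uplus C_0,\;P\rangle\ \text{ if } R\ne\emptyset,\qquad\quad \theta\langle L,\;P\cup C_0\rangle\ \text{ if } R=\emptyset .$$

An application is *idle* if its result is the original state; in that case $\theta$ is the identity. Any other application is a *transition*. A state without transitions is *final*, and a *path* is a sequence of transitions.

We write $S\Rightarrow_\theta S'$ when a path, followed by an injective renaming of variables, leads from $S$ to $S'$. Here $\theta$ is the accumulated substitution on the set $\mathrm{vars}(S)$ of variables of $S$. By range-restriction, every variable of $S'$ occurs in some $\theta(x)$.

The *sum* $X+Z$ of two states takes the multiset union of their linear stores and the union of their persistent stores. We call $X$ a *part* of $X+Z$.

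**Lemma 1.** *Let $X\Rightarrow_\theta Y$. Assume that no variable in $\mathrm{vars}(Z)\setminus\mathrm{vars}(X)$ occurs in any $\theta(x)$, and extend $\theta$ by the identity. Then $X+Z\Rightarrow Y+\theta Z$, where the right side is failure if $Y$ is.*

*Proof.* Each application along the path is also possible in the larger state, with the same matching and unifier. Omit those that become idle. The assumption ensures that the final renaming remains injective. ∎

### 2.3 Confluence

An *invariant* is a set $I$ of states closed under transitions. A program is *terminating under $I$* if all paths from $I$ are finite. It is *confluent under $I$* if any two paths from a state in $I$ can be continued so that both fail, or so that their end states and substitutions agree up to a common renaming. If $I$ contains all states, we omit "under $I$".

We need equivalences only for programs without equations, where substitutions play no role. Such a program is *confluent modulo* $\approx$ under $I$ if any two paths from equivalent states of $I$ can be continued to equivalent states.

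**Definition 1.** An invariant is *hereditary* if it is closed under injective renaming and under taking parts.

The set of all states is hereditary. So are invariants that prescribe the types of arguments, or that exclude combinations such as two `set` constraints in one state. An invariant that demands the presence of a constraint is not.

The logic-based semantics of [13] has no mechanism against repeated propagation, so a program that terminates there can never apply a propagation rule. For such a program, the states with $P=\emptyset$ form a hereditary invariant. On these states our transitions are sequences of transitions of [13], and the final states coincide. Our lower bound therefore also covers the programs of Section 2.1 that are terminating and confluent in that semantics.

## 3 Confluent solvers for finite domains

A *constraint language* $\mathbb D$ consists of a finite non-empty domain $D$ and finitely many relations on $D$ of positive arity. A *query* is a finite multiset $Q$ of atoms $c(X_1,\dots,X_r)$, where $c$ names one of the relations and the arguments are variables. We identify $Q$ with the state $\langle Q,\emptyset\rangle$. Its *size* is its number of atoms. It is *satisfiable* if some assignment of values in $D$ makes all its atoms true.

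**Definition 2.** A *solver* for $\mathbb D$ is a program such that every path from a query is finite, and every maximal such path ends in failure if and only if the query is unsatisfiable. Its *cost* at $N$ is the greatest length of a path from a query of size at most $N$. A solver is *well-behaved* if it is terminating and confluent under some hereditary invariant that contains all queries.

Apart from failure or non-failure, nothing is prescribed about the final states.

The language $\mathbb D$ has *bounded width* if some Datalog program derives its goal on exactly the unsatisfiable queries. Examples are 2-SAT and Horn 3-SAT. The language of Example 1 does not have bounded width [17].

**Proposition 1.** *A language of bounded width has a terminating and confluent solver of polynomial cost.*

*Proof.* We may assume that the Datalog clauses contain no equalities, and that each has a non-empty premise containing all its variables. For the latter, add a predicate that lists the variables of the query.

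For each relation $c$, include a rule `c(X1,...,Xr) ==> c'(X1,...,Xr)`. Turn each clause into a propagation rule, using $c'$ for $c$, and let the goal propagate `false`. Since the copies $c'$ are persistent, one of them can match several head constraints. Thus the program performs the Datalog evaluation.

No rule removes a constraint or binds a variable. From any state, all maximal paths therefore reach the same least fixed point, or all fail. Every non-failing transition adds a persistent constraint whose arguments are already arguments in the state, and there are only polynomially many of those. ∎

**Proposition 2.** *Every language has a well-behaved solver of cost $2^{O(N\log N)}$.*

*Proof.* Let $D=\{b_1,\dots,b_q\}$. The following program enumerates partial assignments as lists. There is a rule `r1` for each relation $c$, with $r$ copies of `cnt(0)` when $c$ has arity $r$. There is a rule `r3` for each $b\in D$, and a rule `r5` for each tuple $(a_1,\dots,a_r)\notin c$.

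```
r1: c(X1,...,Xr) <=> c'(X1,...,Xr), dom(X1),...,dom(Xr),
                     cnt(0),...,cnt(0), node([],0).
r2: cnt(J), cnt(J) <=> cnt(J), cnt(s(J)).
r3: node(M,J), cnt(J), dom(X) ==> node([X:b|M],s(J)), val([X:b|M],X,b).
r4: node([Y|M],J), val(M,X,V) ==> val([Y|M],X,V).
r5: c'(X1,...,Xr), val(M,X1,a1),...,val(M,Xr,ar) ==> bad(M).
r6: bad([X:b1|M]),...,bad([X:bq|M]) ==> bad(M).
r7: bad([]) ==> false.
```

The invariant says that no constraint with predicate `cnt` or a predicate of $\mathbb D$ is persistent. It is hereditary.

*Termination.* Rule `r1` applies finitely often, so some $t$ bounds the number of `cnt` constraints along a path. The set of distinct `cnt` constraints never shrinks and has at most $t$ members. Each use of `r2` moves one copy to a larger member of this set, so there are at most $t^2$ such uses. Chains of applications of `r3` have length at most $t$. Hence only finitely many `node`, `val` and `bad` constraints arise.

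*Confluence.* Two applications of `r1` or `r2` either have the same result or commute. No non-failing transition disables an application of a propagation rule, because `r2` never removes the last copy of a constraint. The program is therefore locally confluent, and Newman's lemma applies.

*Correctness and cost.* Start from a query whose arities sum to $t=O(N)$. By induction, `bad(M)` implies that no solution agrees with `M`. Thus failure implies unsatisfiability.

In a final state other than failure, the counters are $0,\dots,t-1$, so every list of at most $t$ assignments to query variables is a node. Suppose the query were unsatisfiable, and fix an order of its variables. Rule `r5` would mark all complete assignments in that order. Rule `r6` would then yield `bad([])`, and `r7` would apply, a contradiction.

There are at most $(t+1)(qt)^t$ nodes, each with at most $t$ `val` constraints and one `bad` constraint. This gives the bound. ∎

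## 4 Why confluence is expensive

A *primitive positive formula* is an existentially quantified conjunction of atoms of $\mathbb D$ and equalities. We use the bounded width theorem [5] in the following form; see [6, Theorem 47] and [7, Corollary 3.10].

**Lemma 2 (Barto and Kozik).** *If $\mathbb D$ does not have bounded width, there are a prime $p$, an integer $d\ge1$, and maps $\mathrm{enc}:\mathbb F_p\to D^d$ and $\mathrm{dec}:D^d\to\mathbb F_p$ with the following property. Each non-trivial linear equation $\varepsilon$ over $\mathbb F_p$ in at most three unknowns has a primitive positive formula $\varphi_\varepsilon$, with $d$ free variables per unknown, such that $\mathrm{enc}$ maps solutions of $\varepsilon$ to solutions of $\varphi_\varepsilon$, and $\mathrm{dec}$ maps solutions of $\varphi_\varepsilon$ to solutions of $\varepsilon$.*

For the rest of this section, fix such a language and a well-behaved solver for it, with invariant $I$. Let $K\ge1$ bound the number of constraints in any head and in any body.

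We construct a satisfiable query with many symmetries. Confluence gives a path from it that keeps returning to symmetric states. If all those states are small, the path can be transformed into a non-failing maximal path from an unsatisfiable query.

### 4.1 A symmetric query

There is a constant $\eta>0$ such that, for every sufficiently large even $n$, some 3-regular graph $(V,E)$ on $n$ vertices has the following property [10]: at least $\eta|U|$ edges leave each set $U$ of at most $n/2$ vertices. Fix such a graph and put

$$m=\Big\lfloor\frac{\eta n-8}{12K}\Big\rfloor,\qquad k=3Km .$$

We take $n$ large enough that $m\ge1$. Then $k\ge 3$ and $2k+3<\eta n/2$.

Deleting a set $F$ of fewer than $\eta n/2$ edges leaves a component with more than $n/2$ vertices. Otherwise, summing the expansion inequality over all components would give $2|F|\ge\eta n$. We call this component $\mathrm{big}(F)$. If $F\subseteq F'$, then $\mathrm{big}(F')\subseteq\mathrm{big}(F)$.

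Orient the edges. Let $E(v)$ be the set of the three edges at $v$, and let $\sigma(v,e)$ be $1$ if $e$ leaves $v$ and $-1$ if it enters $v$. For $g\in\mathbb F_p^E$ put

$$\partial g(v)=\sum_{e\in E(v)}\sigma(v,e)\,g(e).$$

Then $\sum_v\partial g(v)=0$. Let $\Gamma$ be the abelian group of *flows*, that is, of all $\gamma$ with $\partial\gamma=0$.

**Definition 3.** Suppose $\Gamma$ acts on a set containing $x$. A set $F\subseteq E$ *supports* $x$ if every flow that vanishes on $F$ fixes $x$.

Since $\Gamma$ is abelian, all members of an orbit have the same stabilizer and the same supports.

We let $\Gamma$ act on the countable set of logical variables as follows. Every variable has a support of at most three edges, and every isomorphism type of orbit with this property occurs infinitely often. Thus any finite $\Gamma$-set whose members have such supports can be identified with a set of fresh variables.

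The action extends to terms, constraints and states. A flow fixes a constraint exactly when it fixes each variable in it. A non-failure state fixed by $\Gamma$ is *symmetric*. For such a state $S$, let $S[F]$ be the part consisting of all its constraints supported by $F$. This part is again symmetric.

Consider the linear system with unknowns $x_{e,a}$, for $e\in E$ and $a\in\mathbb F_p$, and the equations

$$x_{e,a+1}-x_{e,a}=1\qquad(e\in E,\ a\in\mathbb F_p),\tag{1}$$

$$\sum_{e\in E(v)}\sigma(v,e)\,x_{e,a_e}=0\qquad\Big(v\in V,\ (a_e)\in\mathbb F_p^{E(v)},\ \sum_{e\in E(v)}\sigma(v,e)a_e=0\Big).\tag{2}$$

It has the solution $x_{e,a}=a$. A flow $\gamma$ acts by $x_{e,a}\mapsto x_{e,a+\gamma(e)}$, and it permutes the equations while preserving their coefficients.

Replace each unknown by a $d$-tuple $\bar x_{e,a}$ of variables. Replace each equation by a copy of its formula from Lemma 2, with private variables in place of the quantified ones. The action extends to these variables. Those belonging to an equation (1) are supported by $\{e\}$, and those belonging to an equation (2) by $E(v)$.

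Finally, identify variables as required by the equalities in the formulas. This identification respects the action, and a support of a variable also supports its class. We may therefore regard the classes as logical variables.

Let $A$ be the multiset of the remaining atoms. It is a symmetric, satisfiable query of size at most $c_0n$, where $c_0$ depends only on $\mathbb D$.

### 4.2 Confluence restores symmetry

A symmetric state is *narrow* if each of its constraints has a support of at most $3m$ edges. The query $A$ is narrow.

**Lemma 3.** *A symmetric state with at most $2^m$ distinct constraints is narrow.*

*Proof.* The stabilizer of a constraint in the state has index at most $2^m$. It is the intersection of the stabilizers of the constraint's variables. Select variables one at a time, each strictly decreasing the intersection obtained so far. Each selection at least doubles the index, so at most $m$ variables suffice. Take the union of their supports. ∎

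The next lemma is the only place where confluence is used.

**Lemma 4.** *Let $X\in I$ be symmetric, and let $X\Rightarrow_\theta Y$, where $Y$ is final and not failure. The variables of the terms $\theta(x)$ can be renamed to fresh variables so that $Y$ is symmetric and $\theta(\gamma x)=\gamma\theta(x)$ for all $\gamma\in\Gamma$ and $x\in\mathrm{vars}(X)$.*

*Proof.* Let $W$ be the set of variables of the terms $\theta(x)$. It includes $\mathrm{vars}(Y)$.

Renaming the given path by $\gamma$ gives a path from $\gamma X=X$ to the final state $\gamma Y$, with substitution $x\mapsto\gamma\theta(\gamma^{-1}x)$. By confluence, some renaming takes this outcome to the original one. Composing that renaming with $\gamma$, we obtain a permutation $\rho_\gamma$ of $W$ such that

$$\rho_\gamma Y=Y,\qquad \rho_\gamma\theta(x)=\theta(\gamma x)\quad\text{for all } x\in\mathrm{vars}(X).$$

The second identity determines $\rho_\gamma$ uniquely. Hence $\gamma\mapsto\rho_\gamma$ is an action of $\Gamma$ on $W$.

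If $w$ occurs in $\theta(x)$ and $\gamma$ fixes $x$, then $\rho_\gamma$ fixes the term $\theta(x)$, and therefore fixes $w$. So every member of $W$ has a support of at most three edges. Identify the $\Gamma$-set $W$ with a set of fresh variables. ∎

### 4.3 Twisting a state

We now define an operation that is merely a renaming on each part $S[F]$ with $|F|\le k$, but that makes $A$ unsatisfiable.

Fix a vertex $v_0$, and let $1_u$ denote the indicator function of a vertex $u$. Put

$$\Phi_u=\{g\in\mathbb F_p^E\mid \partial g=1_{v_0}-1_u\}.$$

Since the graph is connected, $\Phi_u$ is a coset of $\Gamma$.

**Definition 4.** Let $|F|\le2k$. A *chart on $F$* is a member of $\Phi_u$ for some $u\in\mathrm{big}(F)$.

Let $u,u'\in\mathrm{big}(F)$ and $g\in\Phi_u$. Adding one unit along a path from $u$ to $u'$ that avoids $F$ gives a member of $\Phi_{u'}$ that agrees with $g$ on $F$. This has two consequences.

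- **(C1)** The difference of two charts on $F$ agrees on $F$ with a flow.
- **(C2)** If $F\subseteq F'$ and $|F'|\le 2k$, every chart on $F'$ is a chart on $F$, and every chart on $F$ agrees on $F$ with a chart on $F'$.

For each orbit $O$ of variables, fix a support $F_O$ of at most three edges and a chart $g_O$ on $F_O$. Let $g$ be a chart on $F$, and suppose that $F$ supports $O$. Choose $u\in\mathrm{big}(F\cup F_O)$. Choose $h,h'\in\Phi_u$ such that $h$ agrees with $g$ on $F$, and $h'$ agrees with $g_O$ on $F_O$. Then $h-h'$ is a flow, and we put

$$\pi_{F,g}(x)=(h-h')\,x\qquad(x\in O).$$

**Lemma 5.** *The map $\pi_{F,g}$ is a well-defined permutation of the variables supported by $F$. It preserves each orbit and commutes with $\Gamma$. Moreover:*

1. *It depends on $g$ only through the values of $g$ on $F$, and $\pi_{F,g+\gamma}=\pi_{F,g}\circ\gamma$ for every flow $\gamma$.*
2. *If $F\subseteq F'$ and $g$ is a chart on $F'$, then $\pi_{F',g}$ extends $\pi_{F,g}$.*

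*Proof.* For fixed $u$, the vectors $h$ and $h'$ are determined up to flows that vanish on $F$ and on $F_O$, respectively. Such flows fix $x$. To change $u$, add the same path avoiding $F\cup F_O$ to both $h$ and $h'$; their difference is unchanged. So the map is well defined.

On each orbit it acts as an element of the abelian group $\Gamma$, which gives the next two assertions. For item 1, the definition mentions $g$ only on $F$, and $h+\gamma$ serves for $g+\gamma$. For item 2, the choices of $u,h,h'$ made for $F'$ also serve for $F$. ∎

Let $\Omega$ be an orbit of constraints with a support $F$ of at most $k$ edges. Its *twist* is

$$\tau\Omega=\pi_{F,g}\,\Omega ,$$

where $g$ is any chart on $F$. This is an orbit with the same stabilizer as $\Omega$. It does not depend on $g$, by (C1) and Lemma 5(1). It does not depend on $F$ either: given two such supports, use a chart on their union and Lemma 5(2).

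For a narrow state $S$, obtain $\tau S$ by twisting each orbit in both stores, retaining the multiplicities in the linear store. The state $\tau S$ is narrow, $\tau$ preserves sums, and

$$(\tau S)[F]=\pi_{F,g}\big(S[F]\big)\qquad\text{whenever } |F|\le k \text{ and } g \text{ is a chart on } F.\tag{3}$$

**Lemma 6.** *The state $\tau A$ is an unsatisfiable query.*

*Proof.* Twisting only replaces variables by variables, so $\tau A$ is a query. Suppose that an assignment $\mu$ of all variables satisfies it.

For each vertex $v$, choose a chart $g_v$ on $E(v)$, and write $\pi_v$ for $\pi_{E(v),g_v}$. By (3), $\mu\circ\pi_v$ satisfies $A[E(v)]$. It therefore satisfies the formulas of the equations (2) at $v$, and those of the equations (1) for $e\in E(v)$. Their equalities hold because the variables concerned were identified.

For $e\in E(v)$ put $t_v(e,a)=\mathrm{dec}(\mu(\pi_v\bar x_{e,a}))$. By Lemma 2,

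$$t_v(e,a)=t_v(e,0)+a,\qquad\sum_{e\in E(v)}\sigma(v,e)\,t_v(e,0)=0.\tag{4}$$

Let the edge $e$ join $v$ and $w$. Both $g_v$ and $g_w$ are charts on $\{e\}$, so (C1) gives a flow $\gamma$ with $\gamma(e)=g_v(e)-g_w(e)$. By Lemma 5,

$$\pi_v\bar x_{e,0}=\pi_{\{e\},g_w+\gamma}\,\bar x_{e,0}=\pi_w\bar x_{e,\gamma(e)}.$$

With (4), this gives $t_v(e,0)=t_w(e,0)+g_v(e)-g_w(e)$. Hence

$$f(e)=t_v(e,0)-g_v(e)$$

does not depend on which endpoint $v$ of $e$ is used.

The vertex $v$ is isolated when $E(v)$ is deleted. So $g_v\in\Phi_u$ for some $u\ne v$, and $\partial g_v(v)=1_{v_0}(v)$. By (4), $\partial f(v)=-1_{v_0}(v)$ for every $v$. This contradicts $\sum_v\partial f(v)=0$. ∎

### 4.4 Twisting a path

**Lemma 7.** *If a narrow state $S$ is final, then so is $\tau S$.*

*Proof.* Consider an application to $\tau S$. Its head constraints have a common support $F$ of at most $3Km=k$ edges. By range-restriction, $F$ also supports all constraints of its body. Whether the application is idle therefore depends only on $(\tau S)[F]$.

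By (3), it is a renaming of an application to $S[F]$. That application is idle in $S$, since $S$ is final. Its head and body are supported by $F$, so it is idle in $S[F]$. Hence the given application is idle. ∎

**Lemma 8.** *Assume that every state reachable from $A$ has at most $2^m$ distinct constraints. Let $A\Rightarrow S$, where $S$ is narrow and not final. Then there is a narrow state $S'$ such that $S\Rightarrow S'$ by a non-empty path, and $\tau S\Rightarrow\tau S'$.*

*Proof.* Choose a transition from $S$, and a common support $F$ of its head constraints with $|F|\le k$. Write $S=X+Z$, where $X=S[F]$ and $Z$ consists of the other constraints. Since $I$ is hereditary, $X\in I$.

The chosen application is also a transition from $X$. Continue it to a final state, obtaining $X\Rightarrow_\theta Y$. The state $Y$ is not failure, since otherwise the satisfiable query $A$ could fail by Lemma 1.

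Rename according to Lemma 4, using variables outside $S$, and extend $\theta$ by the identity. Then $\theta$ commutes with $\Gamma$, so any support of a term also supports its image. Put

$$S'=Y+\theta Z .$$

By Lemma 1, $S\Rightarrow S'$, by a path that begins with the chosen transition. The state $S'$ is symmetric, and it is narrow by Lemma 3.

Choose a chart $g$ on $F$, and write $\pi=\pi_{F,g}$. The set $F$ supports the variables of $X$ and those of their images under $\theta$, which include the variables of $Y$. Thus $\tau X=\pi X$ and $\tau Y=\pi Y$.

The set $\mathrm{vars}(X)$ is a union of orbits, so $\pi$ maps it onto itself. Let $\theta'$ be $\pi\theta\pi^{-1}$ on $\mathrm{vars}(X)$ and the identity elsewhere. Renaming the path from $X$ by $\pi$ gives $\tau X\Rightarrow_{\theta'}\tau Y$. Twisting keeps each variable in its orbit, so the fresh variables remain outside $\tau Z$. Lemma 1 now gives

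$$\tau S\Rightarrow\tau Y+\theta'(\tau Z).$$

It remains to show that $\theta'(\tau Z)=\tau(\theta Z)$. Let $\Omega$ be an orbit in $Z$, with a support $F_\Omega$ of at most $3m$ edges. Put $F'=F\cup F_\Omega$, so that $|F'|\le2k$. By (C2), some chart $g'$ on $F'$ agrees with $g$ on $F$. By Lemma 5, $\pi'=\pi_{F',g'}$ extends $\pi$.

For every variable $x$ supported by $F'$ we have $\theta'(\pi'x)=\pi'\theta(x)$. If $x\in\mathrm{vars}(X)$, this is the definition of $\theta'$. Otherwise $\pi'x\notin\mathrm{vars}(X)$, and both sides equal $\pi'x$.

Finally, $\theta\Omega$ consists of equally many copies of each member of one orbit, and $F_\Omega$ supports that orbit. Counting multiplicities, we obtain

$$\theta'(\tau\Omega)=\theta'(\pi'\Omega)=\pi'(\theta\Omega)=\tau(\theta\Omega).$$

Combining these identities over the orbits in the two stores of $Z$ completes the proof. ∎

**Theorem 1.** *Let $\mathbb D$ be a finite constraint language over a finite domain. For the range-restricted programs and the semantics of Section 2, the following hold.*

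1. *If $\mathbb D$ has bounded width, it has a terminating and confluent solver of polynomial cost.*
2. *Otherwise, every well-behaved solver for $\mathbb D$ has cost $2^{\Omega(N)}$. Indeed, it can reach a state with $2^{\Omega(N)}$ distinct constraints from a satisfiable query of size at most $N$. Some well-behaved solver has cost $2^{O(N\log N)}$.*

*Proof.* The upper bounds are Propositions 1 and 2.

For the lower bound, suppose that every state reachable from $A$ has at most $2^m$ distinct constraints. Apply Lemma 8 repeatedly, starting from $A$. By termination, we reach a narrow final state $S$ with $\tau A\Rightarrow\tau S$. The state $\tau S$ is not failure, and it is final by Lemma 7. But $\tau A$ is an unsatisfiable query by Lemma 6. This contradicts the definition of a solver.

Some state reachable from $A$ therefore has more than $2^m$ distinct constraints. A transition adds at most $K$ constraints, so a path to this state has length at least $(2^m-c_0n)/K$. Given a large $N$, take the greatest even $n$ with $c_0n\le N$. Then $m=\Omega(N)$. ∎

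The lower bound uses finiteness of the program only through $K$. It thus also holds for infinite sets of rules with heads and bodies of bounded size, such as rules that tabulate arithmetic on ground terms.

## 5 Modulo equivalence

Lemma 4 fails when final states need only be equivalent, and so does the lower bound.

**Theorem 2.** *If satisfiability for $\mathbb D$ is decidable in polynomial time, then $\mathbb D$ has a solver of polynomial cost that is terminating and confluent modulo equivalence under a hereditary invariant containing all queries. The equivalence identifies states that represent the same set of solutions.*

*Proof.* A *tree* is a term built with `and/2` from leaves that are query atoms. Number the argument positions of its leaves from left to right, and let $X_i$ be the variable at position $i$. A program cannot test that two variables are different, so we discover repeated variables by matching. There is a rule `s1` for each relation $c$.

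```
s1: c(X1,...,Xr) <=> new(c(X1,...,Xr)).
s2: sys(T1,U1), sys(T2,U2) <=> new(and(T1,T2)).
s3: new(T) <=> sys(T,[]), spawn(T), check(T,[]).
s4: sys(T,U), test(T,I,J,X,X) <=> sys(T,[I-J|U]), check(T,[I-J|U]).
```

The rules call two subroutines.

- `spawn(T)` emits `test(T,i,j,Xi,Xj)` for all positions $i<j$, and then disappears.
- `check(T,U)` gives each position of `T` its own unknown and identifies the pairs listed in `U`. It runs the polynomial-time decision procedure on this instance. It disappears if the instance is satisfiable, and fails otherwise.

Both are deterministic polynomial-time computations that never compare variables. Each is implemented by single-headed simplification rules, with the configuration of a multi-stack machine held in one constraint.

*Invariant.* We require that the persistent store is empty and that each constraint is one of the following:

- a query atom, or `new(T)` for a tree `T`;
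- `sys(T,U)`, where each pair in `U` names two positions of `T` that carry the same variable;
- a `test` constraint as emitted by `spawn`;
- a configuration in the run of `spawn(T)` or `check(T,U)`, for such `T` and `U`.

This is an invariant. It is hereditary, since it restricts each constraint separately.

*Termination.* Give query atoms, `new` and `sys` the weights 4, 3 and 2. Rules `s1`–`s3` decrease the total weight, and no rule increases it. Thus only finitely many tests are emitted. Each application of `s4` consumes a test, and each subroutine terminates.

*Equivalence.* The *meaning* of a state is false if the state is failure or contains a configuration of a `check` that will fail. Otherwise, it is the conjunction of the query atoms in the store and at the leaves of the trees in `new` and `sys`. Let $S\approx S'$ when the two meanings have the same solutions.

Every transition stays within its equivalence class. The only point to verify is the start of a failing `check(T,U)`. That check examines a relaxation of the leaves of `T`, and it starts together with `sys(T,U)`, so the meaning was already unsatisfiable. It follows that any two paths from equivalent states end in equivalent states, which gives confluence modulo $\approx$.

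*Correctness and cost.* As meaning is preserved, only unsatisfiable queries can fail. Suppose a non-empty query reaches a final state other than failure. This state has exactly one constraint `sys(T,U)`, and the leaves of `T` are the whole query. All tests for `T` have been emitted, and those with identical variables have been absorbed into `U`. So `check(T,U)` examined the query itself, up to renaming, and found it satisfiable.

A query of size $N$ gives rise to at most $2N-1$ trees, each with $O(N^2)$ tests. There are thus $O(N^3)$ subroutine calls, each of polynomial length. ∎

**Corollary 1** (continuing Example 1)**.** *For the programs and semantics of Section 2, linear equations modulo 2 have a solver of polynomial cost that is terminating and confluent modulo equivalence under a hereditary invariant, while every well-behaved solver for them has cost $2^{\Omega(N)}$.*

Consequently, within this class of programs, any transformation that turns solvers confluent modulo equivalence into well-behaved solvers must sometimes turn polynomial cost into exponential cost. This holds even if it may introduce new predicates, new function symbols and a new hereditary invariant. By Proposition 2, a well-behaved replacement always exists; only its efficiency is lost.

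## 6 Conclusion

In range-restricted CHR with persistent constraints, confluent finite-domain solvers of polynomial cost exist exactly for the languages solvable by local consistency. Hereditary invariants do not move this border. Once an equivalence is allowed as well, every language decidable in polynomial time is covered. Proof methods for confluence modulo equivalence, such as that of [13], therefore address efficient solvers that have no efficient confluent counterpart in this setting.

The lower bound concerns the longest path, as is natural when the order of rule applications is left free. It does not exclude a fast execution under a particular strategy.

We have not proved the bound for three extensions.

- With local variables, a renaming between final states need not be unique, and the proof of Lemma 4 no longer yields a group action.
- With a propagation history in place of persistent constraints, the final state of a part need not determine which of its old constraints survived. This affects the history shared with the rest of the state.
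- With an invariant that is not hereditary, the parts $S[F]$ need not be confluent.
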